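# An Elementary Proof of Subspace Identifiability under Misspecified Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Li et al. (2026) state that a latent variable remains identifiable up to an invertible map when three observed blocks are not conditionally independent. Their argument combines spectral perturbation bounds with uniqueness of spectral resolutions. We prove their main theorem without spectral theory. Its hypotheses force the latent variable and one observed block to be discrete, and then force that block to be a one-to-one function of the latent variable. Identifiability follows at once, with no spectral gap and no bound on the perturbation. We also show that the hypotheses can be satisfied, and that the conclusion fails for discontinuous generators even when every spectral hypothesis holds.

## 1 Introduction

Recovering a latent variable is difficult when the noise in its measurements depends on it. Hu and Schennach (2008) treat three conditionally independent measurements by diagonalizing an operator built from the observed distribution. Zheng et al. (2025) use this method to identify representations up to an invertible map. Li et al. (2026) drop conditional independence. Their main result, Theorem 1, asserts that exact identifiability persists when the resulting perturbation is small relative to a spectral gap. We know of no argument for that theorem other than theirs.

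We prove it by showing that, under its hypotheses, the latent variable can be read off the observation. The proof has three steps:

1. Testing an integral operator on indicator functions shows that the latent variable and the third observed block are discrete.
2. A smooth function of Gaussian noise cannot be discrete unless it is constant. The third block is therefore a function of the latent variable.
3. Comparing the ranges of two operators shows that this function is injective.

Proposition 1 records these facts, and Theorem 1 deduces identifiability from a subset of the original hypotheses. The other results are not needed for that proof. Proposition 2 removes the differentiability assumption for the usual reference measures. Propositions 3 and 4 describe the scope of the theorem.

The first two steps have familiar antecedents. The first is a quantitative form of the fact that square-integrable kernels give compact operators, which cannot be bounded below in infinite dimensions (see Halmos and Sunder, 1978). The second is a variant of the connectedness obstruction for generative models (Luzi et al., 2020; Salmona et al., 2022). Recovering realized latent values as a function of the observations is studied by Hu (2022). Our contribution is to show that these ideas settle the misspecified problem under the hypotheses of Li et al.

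## 2 Problem Setting

A *model* generates an observation $\mathbf x\in\mathbb R^K$ from a latent variable $\mathbf z\in\mathbb R^N$ by

$$
\mathbf x=g(\mathbf z,\epsilon),\qquad \epsilon=e(\mathbf z,\eta). \tag{1}
$$

The noise $\eta\sim\mathcal N(0,I_m)$ is exogenous, that is, independent of $\mathbf z$. Li et al. take $g$ and $e$ to be smooth. We need only that $G(z,\eta):=g(z,e(z,\eta))$ is locally Lipschitz.

Split the coordinates of $\mathbf x$ into blocks $\mathbf x_a,\mathbf x_b,\mathbf x_c$. A random vector is *discrete* if it lies in some countable set almost surely. Its *states* are the values of positive probability.

**Definition 1 (Subspace Identifiability).** An estimate $\hat{\mathbf z}$ identifies $\mathbf z$ if $\hat{\mathbf z}=h(\mathbf z)$ almost surely, where $h$ is a bijection between the two latent spaces and is the restriction of a differentiable map.

**Definition 2 (Misspecified Structure).** A model is misspecified if its three blocks are not conditionally independent given $\mathbf z$.

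**Remark on the Estimate.** Theorem 1 of Li et al. leaves the definition of $\hat{\mathbf z}$ implicit. We use the formulation in Theorem 2 of Zheng et al. (2025), the result they generalize. Thus $\hat{\mathbf z}$ is the latent variable of a second model that satisfies the same hypotheses and gives $\mathbf x$ the same law. Hats mark the objects of this model.

Our conclusions hold for every joint realization $(\mathbf x,\mathbf z,\hat{\mathbf z})$ of the two models with a common observation. One such realization draws $\mathbf x$ first and then samples both posteriors.

## 3 Identifiability Results

Densities are taken with respect to $\sigma$-finite Borel measures $\mu_a,\mu_b,\mu_c,\mu_z$. Each measure is restricted to the set where the corresponding marginal density is positive, so that conditional densities are defined. As in the spectral analysis of Li et al., the operators below are bounded operators between $L^2$ spaces.

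**Definition 3 (Operators).** For a value $b$ of $\mathbf x_b$, put

$$
\begin{aligned}
(Aw)(a)&=\int p(a\mid z)\,w(z)\,d\mu_z(z), & (\Lambda_bw)(z)&=p(b\mid z)\,w(z),\\
(Cu)(a)&=\int p(a\mid c)\,u(c)\,d\mu_c(c), & (C_bu)(a)&=\int p(a,b\mid c)\,u(c)\,d\mu_c(c).
\end{aligned}
$$

Li et al. write $L_{\mathbf x_a|\mathbf z}$, $L_{\mathbf x_a|\mathbf x_c}$ and $L_{\mathbf x_a,\mathbf x_b|\mathbf x_c}$ for $A$, $C$ and $C_b$. Their hypotheses are as follows.

**Assumption 1.** The pair $(\mathbf x,\mathbf z)$ has a density with respect to the product of the four measures. This density and all its marginals and conditionals are bounded by a constant $B$.

**Assumption 2.** For some $\gamma>0$, we have $\|Aw\|\ge\gamma\|w\|$ and $\|Cu\|\ge\gamma\|u\|$ for all $w$ and $u$.

Their Eq. (4) introduces the perturbation through the identity

$$
A\Lambda_bA^{-1}=C_bC^{-1}+\mathit{Per}_b. \tag{2}
$$

Write $T_b=C_bC^{-1}$ and $\kappa=\|A\|\,\|A^{-1}\|$. Let $\Delta_b$ be the infimum of the distances between distinct spectral values of $T_b$.

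**Assumption 3.**

(i) Eq. (2) holds on $\operatorname{ran}A$, the domain of its left side. In particular, $C^{-1}$ is defined there:

$$
\operatorname{ran}A\subseteq\operatorname{ran}C. \tag{3}
$$

(ii) The spectral values of $T_b$ are distinct and as numerous as those of $\Lambda_b$. The map $z\mapsto p(\mathbf x_b\mid z)$ is injective. For some $\alpha>0$,

$$
\|\mathit{Per}_b\|\le\overline{\mathit{Per}}<\frac{\Delta_b}{2\kappa}-\alpha. \tag{4}
$$

> **Assumption Intuitions.** Part (i) adds nothing to the original theorem. It says that the identity defining the perturbation makes sense on $\operatorname{ran}A$, the space on which Li et al. take the spectral resolution (their Appendix B.2, Step 2). If the inverses are instead understood to exist on all of $L^2(\mu_a)$, then (3) is automatic. Inclusion (3) is the only part of Assumption 3 that we use.

### 3.1 Precise Subspace Identifiability

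**Proposition 1.** *Let a model of the form (1) satisfy Assumptions 1, 2 and 3(i). Then:*

*(a) $\mathbf z$ and $\mathbf x_c$ are discrete;*

*(b) every discrete subvector of $\mathbf x$ is almost surely a function of $\mathbf z$;*

*(c) $\mathbf x_c=f(\mathbf z)$ almost surely, where $f$ is injective on the set $\mathcal Z$ of states of $\mathbf z$.*

> **Insight.** The discrete coordinates of $\mathbf x$, taken together, are a relabeling of $\mathbf z$. The law of $\mathbf x$ alone determines which coordinates these are.

**Proof Sketch.** Applied to an indicator $1_E$, Assumptions 1 and 2 give $\gamma^2\mu(E)\le B\mu(E)^2$ for $\mu=\mu_z,\mu_c$. Sets of arbitrarily small positive measure therefore do not exist, which gives (a). Given $\mathbf z$, a discrete coordinate is a locally Lipschitz function of Gaussian noise, and so is constant. This gives (b). If $f$ merged two states, the range of $C$ would be strictly smaller than that of $A$, contrary to (3).

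Li et al. obtain differentiability of the relabeling from one further assumption.

**Assumption 4.** There are a functional $M$ of conditional laws and a differentiable map $\psi$ such that $M(p(\mathbf x_b\mid z))=\psi(z)$ and $M(\hat p(\mathbf x_b\mid\hat z))=\hat z$.

The second equation says that the value of $M$ is the estimate. This is how Li et al. use their Assumption 4 (Appendix B.2, Step 3). Without it, any constant $M$ would qualify.

**Theorem 1.** *Let two models of the form (1) give $\mathbf x$ the same law, and let each satisfy Assumptions 1, 2 and 3(i). Their partitions of $\mathbf x$ and their reference measures may differ. Then there is a bijection $h:\mathcal Z\to\hat{\mathcal Z}$ such that*

$$
\hat{\mathbf z}=h(\mathbf z)\quad\text{almost surely}.
$$

*The law of $\mathbf x$ given $\mathbf z=z$ equals its law given $\hat{\mathbf z}=h(z)$. Under Assumption 4, $h=\psi$ on $\mathcal Z$, so $\mathbf z$ is subspace identified.*

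> **Insight.** This contains Theorem 1 of Li et al., which also imposes Assumption 3(ii). The size of the perturbation plays no role.

Appendix A.2 gives the complete proofs of Proposition 1 and Theorem 1.

### 3.2 Differentiability without Assumption 4

**Proposition 2.** *In Theorem 1, omit Assumption 4 and suppose that $\mu_z$ or $\mu_a$ is finite on bounded sets. Then $h$ extends to a smooth map $\mathbb R^N\to\mathbb R^N$. If the estimated model meets the same condition, the extension can be chosen to restrict to a diffeomorphism between neighborhoods of $\mathcal Z$ and $\hat{\mathcal Z}$.*

The condition holds, for example, when $\mu_a$ is Lebesgue measure or a probability measure. The proof is in Appendix A.3.

## 4 Examples

Proposition 1 shows that the hypotheses are restrictive. They are nevertheless consistent.

**Proposition 3.** *There is a misspecified model of the form (1), with smooth $g$ and $e$ and a nonzero perturbation, that satisfies Assumptions 1–4 when it is taken as its own estimate.*

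Our proof relies on the regularity of the generator. The spectral hypotheses cannot replace it.

**Proposition 4.** *If $e$ may be discontinuous, there are two misspecified models with the same law of $\mathbf x$ that satisfy Assumptions 1–4, including 3(ii), but for which no joint realization has $\hat{\mathbf z}$ equal to a function of $\mathbf z$.*

Both constructions are in Appendix B.

## A Proof of Theorems

### A.1 Previous Results

Under conditional independence, $\mathit{Per}_b=0$. The law of $\mathbf x$ then determines $A\Lambda_bA^{-1}$, and Hu and Schennach (2008) recover the model from its spectral resolution.

For $\mathit{Per}_b\ne0$, Li et al. bound the perturbation by a Neumann series and locate the spectrum by a bound of the type of Bauer and Fike (1960). They then invoke uniqueness of the spectral resolution (Dunford and Schwartz, 1971).

That uniqueness concerns the single operator $T_b+\mathit{Per}_b$. Two models with the same observed law share $T_b$, but need not share $\mathit{Per}_b$. Proposition 4 shows that the operator hypotheses alone cannot close this gap. We use none of these earlier results below.

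### A.2 Proof of Proposition 1 and Theorem 1

**Proof of Proposition 1.**

*Step 1: $\mathbf z$ and $\mathbf x_c$ are discrete.*

Let $(L,\mu)$ be $(A,\mu_z)$ or $(C,\mu_c)$, and let $0<\mu(E)<\infty$. The kernel of $L$ is a probability density in $a$ and is bounded by $B$. Hence $0\le L1_E\le B\mu(E)$ and $\int L1_E\,d\mu_a=\mu(E)$. It follows that

$$
\gamma^2\mu(E)\le\|L1_E\|^2\le B\mu(E)^2,
\qquad\text{so}\qquad
\mu(E)\ge\delta:=\gamma^2/B. \tag{5}
$$

Let $\nu$ be the restriction of $\mu$ to a set of finite measure. By (5), every ball centered at a point of $\operatorname{supp}\nu$ has $\nu$-mass at least $\delta$. Shrinking the ball shows that the point itself has mass at least $\delta$. Thus $\operatorname{supp}\nu$ is finite. By $\sigma$-finiteness, $\mu$ is concentrated on a countable set. This proves (a).

*Step 2: Discrete coordinates carry no noise.*

Let a coordinate $\mathbf x^j$ lie almost surely in a countable set $S$. Fix $z\in\mathcal Z$ and put $F=G^j(z,\cdot)$. Given $\mathbf z=z$, the noise is still standard Gaussian, so $F\in S$ Lebesgue-almost everywhere on $\mathbb R^m$.

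Fix a coordinate axis. By Fubini's theorem, on almost every line parallel to it, $F\in S$ outside a set of length zero. A locally Lipschitz function maps sets of length zero to sets of length zero. The image of such a line is therefore an interval of length zero, that is, a point.

These lines are dense, so by continuity $F$ is constant on every line parallel to the axis. The axis was arbitrary, so $F$ is constant. Hence $\mathbf x^j=G^j(\mathbf z,0)$ almost surely. This proves (b), and in particular $\mathbf x_c=f(\mathbf z)$ for some $f$.

*Step 3: $f$ is injective.*

Suppose that $f(z_1)=f(z_2)$ for distinct states $z_1,z_2$. With $p(z)$ the density of $\mathbf z$, put

$$
W=\left\{w\in L^2(\mu_z):\ \frac{w(z_1)}{p(z_1)}=\frac{w(z_2)}{p(z_2)}\right\}.
$$

Both points have finite positive mass, so $W$ is a closed proper subspace. Since $A$ is bounded below, $AW$ is closed and is strictly smaller than $\operatorname{ran}A$.

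Let $c$ be a state of $\mathbf x_c$. The density of $\mathbf z$ given $\mathbf x_c=c$ is

$$
w_c(z)=\frac{p(z)\,1\{f(z)=c\}}{\Pr(\mathbf x_c=c)}.
$$

It is bounded and integrable, hence in $L^2(\mu_z)$. It lies in $W$ because $f(z_1)=f(z_2)$.

Since $\mathbf x_c$ is a function of $\mathbf z$, the law of total probability gives $p(a\mid c)=(Aw_c)(a)$. Thus

$$
C1_{\{c\}}=\mu_c(\{c\})\,Aw_c\in AW.
$$

By Step 1, the functions $1_{\{c\}}$ span a dense subspace of $L^2(\mu_c)$. Therefore $\operatorname{ran}C\subseteq AW\subsetneq\operatorname{ran}A$, which contradicts (3). ∎

**Proof of Theorem 1.** Let $\mathbf y$ be the subvector of $\mathbf x$ that serves as the third block of the estimated model. By parts (a) and (c) of Proposition 1 for that model, $\mathbf y$ is discrete and $\hat{\mathbf z}$ is a function of $\mathbf y$. By part (b) for the true model, $\mathbf y$ is a function of $\mathbf z$. Hence $\hat{\mathbf z}=h(\mathbf z)$ almost surely.

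Exchanging the models gives $\mathbf z=k(\hat{\mathbf z})$ almost surely. Every state has positive probability, so $h$ and $k$ are mutually inverse maps between $\mathcal Z$ and $\hat{\mathcal Z}$.

The events $\{\mathbf z=z\}$ and $\{\hat{\mathbf z}=h(z)\}$ coincide almost surely, so they give $\mathbf x$ the same conditional law. Under Assumption 4,

$$
h(z)=M\big(\hat p(\mathbf x_b\mid h(z))\big)=M\big(p(\mathbf x_b\mid z)\big)=\psi(z).\qquad∎
$$

### A.3 Proof of Proposition 2

We first show that a closed ball $D$ contains only finitely many states. Let $E\subseteq\mathcal Z\cap D$ be finite. By (5), $\delta|E|\le\mu_z(E)$. If $\mu_z(D)<\infty$, this bounds $|E|$.

Otherwise $\mu_a$ is finite on bounded sets. Let $Q$ be the image of $D\times\{|\eta|\le1\}$ under the $a$-block of $G$, which is a compact set. Put $q=\Pr(|\eta|\le1)>0$. Then $\Pr(\mathbf x_a\in Q\mid\mathbf z=z)\ge q$ for every $z\in E$. By the Cauchy–Schwarz inequality,

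$$
q\,\mu_z(E)\le\langle A1_E,1_Q\rangle\le\|A\|\,\mu_z(E)^{1/2}\mu_a(Q)^{1/2}.
$$

This again bounds $|E|$ independently of $E$.

We can therefore choose smooth functions $\chi_z$, for $z\in\mathcal Z$, that equal $1$ near $z$ and have disjoint supports of diameter at most $1$. The sum in

$$
H(y)=y+\sum_{z\in\mathcal Z}\chi_z(y)\,\big(h(z)-z\big)
$$

is locally finite. So $H$ is smooth, extends $h$, and is a translation near each state. If $\hat{\mathcal Z}$ also has no accumulation point, sufficiently small balls around the states have disjoint images. On their union, $H$ is a diffeomorphism onto its image. ∎

## B Details of the Examples

### B.1 Proof of Proposition 3

**Data-generating process.** Let $\mathbf z$ be uniform on $\{\pm1\}$, let $\Phi$ be the standard normal distribution function, and set $\tau=1/20$. Define

$$
V=2\Phi(\eta_2)-1,\qquad \beta=\tfrac12\sin(\pi z/2)+\tau V.
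$$

Let $U\in(-1,1)$ solve

$$
\frac{U+1}{2}+\frac{\beta(U^2-1)}{4}=\Phi(\eta_1).
$$

The left side increases from $0$ to $1$ with derivative $(1+\beta U)/2>0$. By the implicit function theorem, $\epsilon=(U,V)$ is smooth in $(z,\eta)$. Put $\mathbf x=(U,\ V+2\mathbf z,\ \mathbf z^3)$.

Use half of Lebesgue measure for $\mathbf x_a$ and $\mathbf x_b$, and counting measure for $\mathbf x_c$ and $\mathbf z$. Write $b=2s+v$ with $s=\pm1$ and $|v|<1$. Then

$$
p(a,b\mid z)=1\{z=s\}\,\big(\varphi_z(a)+\tau va\big),\qquad \varphi_z(a):=p(a\mid z)=1+za/2.
$$

**Assumption justifications.** We have $p(b\mid z)=1\{z=s\}$. The model is therefore misspecified, and $z\mapsto p(\mathbf x_b\mid z)$ is injective. The joint density and its marginals are bounded above and away from zero wherever they are positive, which gives Assumption 1.

Since $\mathbf x_c=\mathbf z$, we have $C=A$. Moreover,

$$
\|Aw\|^2=(w_1+w_{-1})^2+\tfrac1{12}(w_1-w_{-1})^2.
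$$

Thus Assumption 2 holds, with $\|A\|=\sqrt2$, $\|A^{-1}\|=\sqrt6$ and $\kappa=\sqrt{12}$.

Using $a=s(\varphi_s-\varphi_{-s})$, we find

$$
T_b\varphi_s=\varphi_s+s\tau v(\varphi_s-\varphi_{-s}),\qquad T_b\varphi_{-s}=0.
$$

So $T_b$ acts on $\operatorname{ran}A$ with eigenvalues $1+s\tau v$ and $0$, while $\Lambda_b$ has eigenvalues $1$ and $0$. Also $(\mathit{Per}_bAw)(a)=-\tau vw_sa$. Hence $\mathit{Per}_b\ne0$ for $v\ne0$, and

$$
\|\mathit{Per}_b\|\le\sqrt2\,\tau<\frac{1-\tau}{2\sqrt{12}}-\frac1{20}.
$$

This gives Assumption 3 with $\alpha=1/20$. For Assumption 4, let $M$ return half the mean of $\mathbf x_b$, and let $\psi$ be the identity. ∎

### B.2 Proof of Proposition 4

**Data-generating process.** All four variables take values in $\{\pm1\}$, with counting measure. For $0\le t<1/16$, put

$$
p_t(a,b,c,z)=\frac1{16}\left[\Big(1+\frac{za}2\Big)\Big(1+\frac{zb}2\Big)\Big(1+\frac{zc}2\Big)+tza\right].
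$$

This is a positive probability mass function. It has the form (1) with $g(z,\epsilon)=\epsilon$ and $e$ a step function of $\eta$. Summing over $z$ removes the last term, so the law of $\mathbf x$ does not depend on $t$.

**Assumption justifications.** Assumption 1 is immediate. The latent variable is uniform. With $r=\frac12+t$,

$$
p(a\mid z)=\frac{1+rza}2,\qquad p(b\mid z)=\frac{1+zb/2}2,\qquad p(a\mid c)=\frac{1+ac/4}2.
$$

The conditional covariance of $\mathbf x_a$ and $\mathbf x_b$ given $\mathbf z$ is $-t/2$, so the model is misspecified for $t>0$.

In the orthonormal basis $(1/\sqrt2,\ y/\sqrt2)$ of functions of $y\in\{\pm1\}$,

$$
A=\begin{pmatrix}1&0\\0&r\end{pmatrix},\qquad
C=\begin{pmatrix}1&0\\0&1/4\end{pmatrix},\qquad
A\Lambda_bA^{-1}=\begin{pmatrix}1/2&b/(4r)\\ rb/4&1/2\end{pmatrix}.
$$

Assumptions 2 and 3(i) follow, with $\kappa=1/r\le2$.

The operator $T_b$ does not depend on $t$. At $t=0$ the blocks are conditionally independent, so $T_b$ is the last matrix with $r=\frac12$. Its eigenvalues are $\frac14$ and $\frac34$, as are those of $\Lambda_b$. Subtracting the two matrices gives

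$$
\|\mathit{Per}_b\|=\frac t{2r}\le t<\frac1{16}\le\frac{\Delta_b}{2\kappa}-\frac1{16}.
$$

The two conditional laws of $\mathbf x_b$ differ, so Assumption 3(ii) holds. The explicit bound $\overline{\mathit{Per}}$ of Li et al. tends to $0$ as $t\to0$, so it also satisfies (4) for small $t$. For any two parameter values, Assumption 4 holds with $M$ equal to twice the mean of $\mathbf x_b$ and $\psi$ the identity.

**Failure of identifiability.** Take distinct positive parameters $t$ and $\hat t$. Both latent variables are uniform, so $\hat{\mathbf z}=h(\mathbf z)$ would force $h(z)=z$ or $h(z)=-z$. Then

$$
\tfrac12+\hat t=\mathbb E[\hat{\mathbf z}\,\mathbf x_a]=\pm\,\mathbb E[\mathbf z\,\mathbf x_a]=\pm\big(\tfrac12+t\big),
$$

which is false. ∎

## C Conclusion & Limitations

The subspace identifiability theorem of Li et al. follows from an inequality for indicator functions, Fubini's theorem and a comparison of ranges.

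The proof also shows how narrow the theorem's hypotheses are. We did not assume that $\mathbf z$ is discrete: Assumptions 1 and 2 imply it. They therefore exclude every continuous latent variable, including the Gaussian one in the synthetic experiments of Li et al. The results of Hu and Schennach (2008) and Zheng et al. (2025) assume injectivity without a lower bound, so they are neither affected by this observation nor recovered by our argument. Exact identifiability of continuous latent variables under misspecification requires different hypotheses, and we do not establish it here.
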